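# Distribution-Free Cox Regression via Capped Risk Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic Cox regression depend on the dispersion of the risk weights, which can be exponential in the range $M$ of the linear predictor. We show that this cost comes from requiring the output to be a proportional-hazards model. Any algorithm that returns a time-constant risk score, linear or not, must read $e^{\Omega(M)}$ covariate vectors to come within one unit of the optimal full-data Cox loss, even in dimension one. The barrier disappears if the score may depend on time. For every distribution with bounded covariates in $\mathbb R^d$, we construct from $n$ subjects a score whose expected full Cox loss exceeds that of the best linear Cox model by
$$O\Big(\min\Big\{\frac M{\sqrt n},\ \frac{d\log(2Mn)+M}{n}\Big\}\Big).$$
This rate is minimax optimal up to logarithmic factors. It needs no assumption on the hazard, censoring, ties, curvature, or risk-set sizes, and its second branch extends to nonlinear classes. We also show that ordinary mini-batch SGD, followed by a softplus cap on its output, has excess loss $\widetilde O(M^{3/2}/\sqrt T)$ after $T$ reads.

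## 1 Introduction

This paper asks how many subjects must be read to fit a large Cox model. Each failure contributes to the partial likelihood (Cox, 1972) a LogSumExp normalizer over its risk set, and subsampling estimates these normalizers with bias. Iashchinskaia and Gladin (2026) respond by grouping neighboring risk sets and replacing the exponential with a softplus. After $T$ stochastic steps, their iterate has mean squared distance $\widetilde O(T^{-4/5})$ from the full Cox solution. The guarantee needs curvature, risk sets that never become small, and two constants, $\kappa$ and $L_q$, that measure how unequal the risk weights are. They identify the size of these constants as a limitation. When linear predictors lie in $[-M,M]$, both can be exponential in $M$.

The difficulty has a simple source. A single long survivor with a large risk weight inflates every earlier normalizer, and a subsample will miss that subject. We prove that no method that outputs a proportional-hazards model can avoid this.

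A small change of output does avoid it. The softplus weight $1/(\rho+e^{s-\beta^\top x})$, which Iashchinskaia and Gladin use to form gradients, is at most $1/\rho$. If it is used as the *prediction*, with a time-dependent shift $s$, an unseen subject can do only limited damage. The cap is costly for failures that hold a large share of the weight in their own risk set. Nesting makes such failures rare: among $k$ subjects, these shares sum to at most $1+\log k+2M$, whatever the data.

We make three contributions.

- We determine, up to logarithmic factors, the minimax excess Cox loss relative to the best linear model over all distributions with bounded covariates. The upper bound comes from a Bayesian mixture run along event time and a leave-one-out argument. It also gives an oracle inequality with leading constant one for nonlinear scores.
- We prove an exponential separation. Time-constant scores need $e^{\Omega(M)}$ reads for unit accuracy, even with adaptive access. In the same one-dimensional setting, time-dependent scores need $O(M)$.
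- We show that mini-batch SGD with a capped output has rate $\widetilde O(T^{-1/2})$, or $\widetilde O(T^{-1})$ with a ridge penalty. The constants are polynomial in $M$ and involve no measure of dispersion.

Our criterion throughout is the full Cox loss of the returned score, rather than distance between coefficient vectors. Section 3 treats general scores. Section 4 gives the rates and lower bounds for linear models. Proofs are in the appendices.

## 2 Related work

**Stochastic and finite-sample Cox regression.** Achab et al. (2015) and Blanchet et al. (2017) optimize the full partial likelihood with MCMC and multilevel gradient estimates. Tarkhan and Simon (2020) and Zeng et al. (2024) study the mini-batch partial likelihood, whose minimizer is the true parameter when the Cox model holds. The softplus surrogate is due to Gladin et al. (2025), and its approximation guarantee depends on a second moment of the weights. These methods all return time-constant scores.

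Oracle inequalities for Cox models include Huang et al. (2013), Kong and Nan (2014), and Ghosal et al. (2026). They assume a correct hazard model or a positive at-risk probability at the end of follow-up. Gaïffas and Guilloux (2009) study agnostic aggregation of bounded intensities under a least-squares risk. We know of no earlier distribution-free bound on the full Cox loss that is polynomial in $M$. The sensitivity of the Cox estimator to high-risk survivors is classical (Reid and Crépeau, 1985).

**Improper learning and sampled normalizers.** A learner is improper if its output may lie outside the class it competes with. In logistic regression, proper learners need exponential constants for fast rates (Hazan et al., 2014), while Bayesian mixtures do not (Kakade and Ng, 2004; Foster et al., 2018). Proper logistic learners still attain $M/\sqrt n$. We show that in Cox regression they lose even this rate.

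Several ingredients are borrowed. The Gaussian regret calculation follows Kakade and Ng. Bayesian prediction of the next failure appears in the sequential tests of ter Schure et al. (2020). Prediction by inserting a virtual observation is used by Mourtada and Gaïffas (2022), among others. For a fixed score and a single normalizer, our exchangeability step is the derivation of the InfoNCE bound in Poole et al. (2019). Hidden high-weight points drive the lower bounds of McAllester and Stratos (2020). We add the use of nesting to compare sampled and full losses, a conversion that allows the score to be learned on the same sample, and the resulting rates and separation.

## 3 Prediction with general risk scores

A subject is a triple $(x,y,\Delta)\sim P$ of covariate, observed time, and failure indicator. Put $F(dt)=P(y\in dt,\Delta=1)$ and $\alpha=P(\Delta=1)$. A *score* is a bounded measurable function $g(t,x)$. It is *proportional* if it does not depend on $t$. Its full Cox loss is
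$$
\mathcal L(g)=\int\log S_g(t)\,F(dt)-\mathbb E[\Delta g(y,x)],
\qquad S_g(t)=\mathbb E\big[\mathbf 1\{y\ge t\}e^{g(t,x)}\big].
\tag{1}
$$
Ties thus follow the Breslow convention. Adding a function of time to $g$ leaves the loss unchanged.

If $P$ is the empirical law of $N$ subjects with $m$ failures, then $\mathcal L$ is the negative log partial likelihood divided by $N$, up to an additive constant. For linear scores this is $m/N$ times the unpenalized objective of Iashchinskaia and Gladin (2026), again up to a constant. Independent samples from $P$ are then uniform reads from the data set. Our upper bounds therefore cover both fitting a fixed data set and predicting for a population.

For $k$ subjects with scores $z\in\mathbb R^k$, define
$$
Q_t(j)=\frac{\mathbf 1\{y_j\ge t\}e^{z_j}}{\sum_l\mathbf 1\{y_l\ge t\}e^{z_l}},
\qquad
\Gamma(z)=-\sum_{j:\Delta_j=1}\log Q_{y_j}(j),
$$
with $0/0=0$. For a proportional score $f$, take $z_j=f(x_j)$ and write $\Gamma(f)$. With $k$ independent subjects, set
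$$
L_k(f)=\frac{\mathbb E\Gamma(f)}k-\alpha\log k,
\qquad
v_k(f)=\int\mathbb E\sum_jQ_t(j)^2\,F(dt)\in[0,1].
$$
Thus $L_k$ is the expected mini-batch loss. Throughout, $M\ge1$ and $\ell_k=2M+\log k+2$.

**Proposition 3.1.** *If $f$ is proportional and $|f|\le M$, then*
$$
L_k(f)\le\mathcal L(f)+\frac{\ell_k}k,
\qquad
\mathcal L(0)\le\mathcal L(f)+\log(2+2M).
$$

A reverse comparison holds after capping. Given $k-1$ independent subjects, let
$$
g_f(t,x)=\log\frac{e^{f(x)}}{2e^{f(x)}+\sum_{j<k}\mathbf 1\{y_j\ge t\}e^{f(x_j)}}.
\tag{2}
$$
Up to a constant factor, $e^{g_f}$ is the softplus weight with $\rho=2/k$ and a shift equal to the log of a sampled normalizer.

**Proposition 3.2.** *If $f$ is proportional and $|f|\le M$, then*
$$
\mathbb E\mathcal L(g_f)\le L_k(f)-\frac12v_k(f)+\frac{\ell_k-1}{k}.
$$

Together, the two propositions show that batches of size $\widetilde O(M/\varepsilon)$ suffice for accuracy $\varepsilon$ under any distribution. Any method that nearly minimizes the expected mini-batch loss over a class yields, after capping, a score that competes with that class in full Cox loss.

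To obtain optimal rates, we learn the score and the cap from the same $n$ subjects. Put $b=n+1$. A *prior* assigns to covariates $x_1,\dots,x_b$ a probability measure $\Pi$ on score vectors $z\in\mathbb R^b$, measurably and equivariantly under permutations. We require the mass of some fixed cube to be bounded away from zero. This keeps the score defined below bounded.

Draw independent uniform marks $U_0,U_1,\dots,U_n$ on $[0,1]$, and let $\prec$ be the lexicographic order. The marks serve only to order tied failures. To evaluate the predictor at $(t,x)$, append a virtual subject $b$ with covariate $x$, censored at $t$. In this augmented sample, set
$$
A(z)=\prod_{\substack{i\le n:\ \Delta_i=1\\ (y_i,U_i)\prec(t,U_0)}}Q_{y_i}(i),
\qquad
\widehat g(t,x)=\log\frac{\int Q_t(b)A(z)\,\Pi(dz)}{\int A(z)\,\Pi(dz)}.
\tag{3}
$$
So $e^{\widehat g}$ is the posterior predictive probability that the virtual subject is the next to fail.

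**Theorem 3.3.** *For every $P$ and every prior,*
$$
\mathbb E\mathcal L(\widehat g)\le\frac1b\,\mathbb E\Big[-\log\int e^{-\Gamma(z)}\Pi(dz)\Big]-\alpha\log b,
\tag{4}
$$
*where the right side refers to $b$ independent subjects. In particular, suppose that $f$ is proportional, $|f|\le M$, and $-\log\int e^{-\Gamma}d\Pi\le\Gamma(f)+R$ on every sample. Then*
$$
\mathbb E\mathcal L(\widehat g)\le\mathcal L(f)+\frac{R+\ell_b}{b}.
\tag{5}
$$

**Corollary 3.4.** *Let $\mathcal F$ be a countable class of proportional scores bounded by $M$. Suppose the sets $\{(x,u):f(x)\ge u\}$, $f\in\mathcal F$, have VC dimension at most $p$. There is a prior such that, for every $P$,*
$$
\mathbb E\mathcal L(\widehat g)\le\inf_{f\in\mathcal F}\mathcal L(f)+\frac{p\log(4Mb^2)+1+\ell_b}{b}.
$$

This covers, for example, ReLU networks of a fixed architecture with rational weights and outputs clipped to $[-M,M]$.

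## 4 Linear Cox regression

Assume now that $x\in\mathbb R^d$ and $\|x\|\le1$, and let $\mathcal B=\{\beta:\|\beta\|\le M\}$. Other norm bounds reduce to these by scaling. Identify $\beta$ with the score $\beta^\top x$, and put $\mathcal L^\star=\min_{\mathcal B}\mathcal L$.

### 4.1 Minimax excess loss

**Theorem 4.1.** *Use (3) with $z_j=\beta^\top x_j$ and $\beta\sim\mathcal N(0,\sigma^2I)$. For a choice of $\sigma$ depending only on $(n,d,M)$, and for every $P$,*
$$
\mathbb E\mathcal L(\widehat g)-\mathcal L^\star
\le\frac1b\min\Big\{M\sqrt b,\ \frac d2+\frac d2\log\Big(1+\frac{bM^2}{d^2}\Big)\Big\}+\frac{\ell_b}b .
\tag{6}
$$

Both integrands in (3) are log-concave in $\beta$. Each value of the predictor can therefore be approximated in randomized polynomial time (Lovász and Vempala, 2006).

Let $\mathcal E_n(d,M)$ be the infimum of $\sup_P\{\mathbb E\mathcal L(\widehat g)-\mathcal L^\star\}$ over all randomized rules that map $n$ independent subjects to a score.

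**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $n,d,M\ge1$,*
$$
c\min\Big\{\frac M{\sqrt n},\frac{d+M/\log(2M)}n,1\Big\}
\le\mathcal E_n(d,M)\le
C\min\Big\{\frac M{\sqrt n},\frac{d\log(2Mn)+M}n,\log(2M)\Big\}.
$$

For small $\varepsilon$, the sample complexity is thus $\min\{M^2/\varepsilon^2,(d+M)/\varepsilon\}$ up to logarithmic factors. When $d\ge M\sqrt n$ and $n\ge M^2$, the two bounds agree up to a constant. The nearly linear term in $M$ is necessary even for $d=1$. This differs from improper logistic regression, where the dependence on $M$ in fixed dimension is logarithmic.

### 4.2 An exponential barrier for proportional scores

For this lower bound we allow stronger access to a fixed data set. The algorithm knows every $(y_j,\Delta_j)$ and chooses adaptively which covariates to read. This includes uniform sampling, risk-set sampling, and the grouped sampler of Iashchinskaia and Gladin (2026).

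**Theorem 4.3.** *Let $M\ge2$ be an integer. Consider any randomized algorithm that reads at most $n$ covariates and returns a proportional score $\widehat f$, which need not be linear or bounded by $M$. There is a data set with $d=1$, $N=2nM^2$, distinct times, and no censoring, on which*
$$
\mathbb E\mathcal L(\widehat f)-\mathcal L^\star\ge\log\frac{M}{64\log(2nM^2)}.
$$

Excess loss at most one therefore requires $n\ge e^{M/174}/(2M^2)$. If $\log n=M^{o(1)}$, the lower bound is $(1-o(1))\log M$. By Proposition 3.1, ignoring the covariates does equally well to leading order. On the same data sets, Theorem 4.1 gives excess loss $O((M+\log n)/n)$.

### 4.3 Computational rate of mini-batch SGD

**Updates and cost.** Fix a batch size $b\ge3$, a number of steps $J$, and a ridge coefficient $\lambda\in[0,1]$. Put $\gamma=1+\lambda/10$ and $W=\sum_{t=1}^J\gamma^{t-1}$. Starting from $\beta_1=0$, compute $G_t=b^{-1}\nabla\Gamma(\beta_t)$ on a fresh batch and update
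$$
\beta_{t+1}=\operatorname{proj}_{\mathcal B}\big[(\beta_t-G_t/10)/\gamma\big].
$$
Select $\widehat\beta=\beta_{t+1}$ with probability $\gamma^{t-1}/W$, for $1\le t\le J$. Return the capped score $g_{\widehat\beta}$ of (2), formed from $b-2$ further subjects.

The method reads $T\le(J+1)b$ subjects. Sorting and cumulative sums within a batch cost $O(d+\log b)$ operations per subject. The returned score has $O(d+b)$ parameters and is evaluated in $O(d+\log b)$ operations.

**Theorem 4.4.** *For every $P$,*
$$
\mathbb E\Big[\mathcal L(g_{\widehat\beta})+\frac\lambda2\|\widehat\beta\|^2\Big]
\le\min_{\beta\in\mathcal B}\Big\{\mathcal L(\beta)+\frac\lambda2\|\beta\|^2\Big\}+\frac{6M^2}W+\frac{3\ell_b}b .
$$

For accuracy $\varepsilon\in(0,1)$, take $b$ of order $(M+\log(1/\varepsilon))/\varepsilon$. If $\lambda=0$, then $J=\lceil12M^2/\varepsilon\rceil$ suffices, giving the rate $\widetilde O(M^{3/2}/\sqrt T)$. If $\lambda>0$, then $J=O(\lambda^{-1}\log(2M/\varepsilon))$ suffices, giving $\widetilde O(M/(\lambda T))$.

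The proof does not show that the gradient noise is small. It bounds the variance by $8/b+8v_{b-1}$ and cancels the second term against the negative term in Proposition 3.2.

## 5 Limitations and conclusion

An exponential dependence on the predictor range is unavoidable for proportional-hazards outputs. It is not needed to match their partial likelihood. Capped time-dependent scores do so under every distribution with bounded covariates, at a nearly minimax rate, and standard SGD finds such a score with polynomial constants.

The guarantees hold in expectation and do not give estimates or confidence intervals for hazard ratios. Losses are normalized per subject, so errors per failure are larger by the factor $1/\alpha$. Logarithmic gaps remain in Theorem 4.2. The SGD rate is a factor $\widetilde O(\sqrt M)$ above the dimension-free minimax rate, and the nonlinear construction need not be computationally efficient. We report no experiments.

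**AI use statement.** This manuscript, including its proofs, was produced by an AI system and has not been independently verified.

## A General risk scores

This appendix proves the results of Section 3. The first two lemmas express nesting in the population and in a sample.

### A.1 Nested risk sets

**Lemma A.1.** *Let $f$ be proportional with $|f|\le M$, and put $w=e^{f(x)}$. For every nonincreasing $\phi\ge0$,*
$$
\mathbb E[w\,\phi(S_f(y))]\le\int_0^{e^M}\phi(s)\,ds.
$$

*Proof.* Since $S_f$ is nonincreasing, $I_u=\{t:S_f(t)\le u\}$ is empty or an interval unbounded to the right. In the second case,
$$
\mathbb E[w\mathbf 1\{y\in I_u\}]=\sup_{t\in I_u}S_f(t)\le\min\{u,e^M\}.
$$
Apply this to the level sets of $\phi$ and integrate. ∎

The same argument with $f=0$ gives $S_0(y)>0$ almost surely and $\mathbb E|\log S_0(y)|\le1$. Hence (1) is finite for every score.

**Lemma A.2.** *For any $k$ subjects and any $z\in\mathbb R^k$,*
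$$
\sum_jQ_{y_j}(j)\le1+\log k+\max_jz_j-\min_jz_j.
$$

*Proof.* Order the subjects so that $y_1\le\dots\le y_k$, and put $H_j=\sum_{l\ge j}e^{z_l}$. For $j<k$,
$$
Q_{y_j}(j)\le\frac{e^{z_j}}{H_j}=1-\frac{H_{j+1}}{H_j}\le\log\frac{H_j}{H_{j+1}}.
$$
The last summand is at most one, so the total is at most $1+\log(H_1/H_k)$. ∎

*Proof of Proposition 3.1.* By symmetry,
$$
L_k(f)=-\mathbb E[\Delta_1\log(kQ_{y_1}(1))].
\tag{7}
$$
Condition on subject 1 and apply Jensen's inequality to the others. This gives
$$
L_k(f)-\mathcal L(f)\le\mathbb E\log\Big(1+\frac w{kS_f(y)}\Big).
$$
For $a>0$, the function $w\mapsto w^{-1}\log(1+aw)$ decreases, and $w\ge e^{-M}$. The integrand is therefore at most $w\phi(S_f(y))$, where $\phi(s)=e^M\log(1+e^{-M}/(ks))$. With $V=ke^{2M}$, Lemma A.1 bounds its expectation by
$$
\frac1k\int_0^V\log(1+1/u)\,du\le\frac{1+\log(1+V)}k\le\frac{\ell_k}k.
$$

For the second claim, $S_0/S_f\le\min\{1/S_f,e^M\}$. Jensen's inequality and Lemma A.1 give
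$$
\mathcal L(0)-\mathcal L(f)=\mathbb E\Big[\Delta\log\frac{wS_0(y)}{S_f(y)}\Big]
\le\log\Big(1+\int_0^{e^M}\min\{1/s,e^M\}\,ds\Big)=\log(2+2M).\qquad∎
$$

### A.2 Capped predictors

Let $g$ be a random score bounded by a fixed constant, and let $(x,y,\Delta)$ be an independent subject. The inequality $\log s\le ks-1-\log k$ gives
$$
\mathbb E\mathcal L(g)\le-\mathbb E[\Delta g(y,x)]-\alpha\log k+\int\big(k\,\mathbb ES_g(t)-1\big)F(dt).
\tag{8}
$$

*Proof of Proposition 3.2.* Call the independent subject $k$, and form $Q$ from all $k$ subjects. If $y_k\ge t$, then $e^{g_f(t,x_k)}=Q_t(k)/(1+Q_t(k))$. Exchangeability yields
$$
k\,\mathbb ES_{g_f}(t)=\mathbb E\sum_j\frac{Q_t(j)}{1+Q_t(j)}\le1-\frac12\mathbb E\sum_jQ_t(j)^2.
$$
The integral in (8) is thus at most $-v_k(f)/2$. By (7), the remaining terms equal
$$
L_k(f)+\mathbb E[\Delta_k\log(1+Q_{y_k}(k))]\le L_k(f)+\frac1k\mathbb E\sum_jQ_{y_j}(j).
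$$
Lemma A.2 bounds the last sum by $\ell_k-1$. ∎

*Proof of Theorem 3.3.* Take $b$ independent subjects with independent marks, and form $Q$ and $\Pi$ from all of them. Let $\Pi_{t,u}$ be the probability measure whose density with respect to $\Pi$ is proportional to
$$
\prod_{i:\ \Delta_i=1,\ (y_i,U_i)\prec(t,u)}Q_{y_i}(i).
\tag{9}
$$
Write $\Pi_{t,u}[\cdot]$ for integration against it. Let $h_j(t,u)$ be the value of $e^{\widehat g(t,x_j)}$ when the predictor is trained on the other $n$ subjects and $U_0=u$.

Suppose $y_j\ge t$. Up to time $t$, the virtual subject and subject $j$ belong to the same risk sets. If $j$ does not index a factor of (9), equivariance of the prior gives
$$
h_j(t,u)=\Pi_{t,u}[Q_t(j)].
\tag{10}
$$
If $j$ does index a factor, then $y_j=t$ and that factor is $Q_t(j)$. Let $\Pi'$ be the posterior with this factor omitted. Then
$$
h_j(t,u)=\Pi'[Q_t(j)]\le\frac{\Pi'[Q_t(j)^2]}{\Pi'[Q_t(j)]}=\Pi_{t,u}[Q_t(j)].
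$$
Summing over the risk set shows that $\sum_j\mathbf 1\{y_j\ge t\}h_j(t,u)\le1$. By exchangeability, for every fixed $t$,
$$
b\,\mathbb ES_{\widehat g}(t)=\int_0^1\mathbb E\sum_j\mathbf 1\{y_j\ge t\}h_j(t,u)\,du\le1.
$$
Hence the integral in (8), with $k=b$, is nonpositive.

For the first term of (8), the mark of the held-out subject is uniform and independent of everything else. It can therefore play the role of $U_0$, so
$$
-\mathbb E[\Delta\widehat g(y,x)]=-\frac1b\,\mathbb E\log\prod_{j:\Delta_j=1}h_j(y_j,U_j).
$$
Equation (10) applies to every factor. List the failures in the order $\prec$. Each factor is then the ratio of two consecutive normalizing constants of (9), and the product telescopes to $\int e^{-\Gamma}d\Pi$. This proves (4).

Under the additional hypothesis, the right side of (4) is at most $L_b(f)+R/b$. Proposition 3.1 gives (5). ∎

*Proof of Corollary 3.4.* Let $\Pi$ be uniform on the distinct vectors $(\lfloor bf(x_j)\rfloor/b)_{j\le b}$, $f\in\mathcal F$. Each vector is determined by the indicators $\mathbf 1\{f(x_j)\ge l/b\}$ for integers $|l|\le Mb$. There are at most $b(2Mb+1)$ such indicators.

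The Sauer–Shelah lemma says that a class of VC dimension $p$ has at most $(k+1)^p$ traces on $k$ points. The prior therefore has at most $(4Mb^2)^p$ atoms. Rounding changes each score difference by at most $1/b$, and so changes $\Gamma$ by at most one. Apply (5) with $R=1+p\log(4Mb^2)$. ∎

## B Upper bounds for linear models

### B.1 The Gaussian mixture

*Proof of Theorem 4.1.* Fix $\beta\in\mathcal B$ and let $\mu=\mathcal N(\beta,\tau^2I)$. The Gibbs variational inequality gives
$$
-\log\int e^{-\Gamma}d\Pi\le\int\Gamma\,d\mu+\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,\sigma^2I)\big).
$$
By Jensen's inequality and $\|x_j\|\le1$, averaging over $\mu$ increases each log normalizer by at most $\tau^2/2$. It leaves the linear terms unchanged. The right side is therefore at most
$$
\Gamma(\beta)+\frac{b\tau^2}2+\frac{M^2}{2\sigma^2}+\frac d2\Big(\frac{\tau^2}{\sigma^2}-1+\log\frac{\sigma^2}{\tau^2}\Big).
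$$
Taking $\tau^{-2}=\sigma^{-2}+b/d$ shows that (5) holds with
$$
R=\frac{M^2}{2\sigma^2}+\frac d2\log\Big(1+\frac{b\sigma^2}d\Big).
$$
The choice $\sigma^2=M/\sqrt b$ gives $R\le M\sqrt b$. The choice $\sigma^2=M^2/d$ gives the other branch of (6). ∎

### B.2 Gradient noise and convergence

In this subsection write $v=v_{b-1}$.

**Lemma B.1.** *The function $L_b$ is convex and $1$-smooth in $\beta$. The batch gradient $G=b^{-1}\nabla\Gamma(\beta)$ is unbiased for $\nabla L_b(\beta)$, and*
$$
\mathbb E\|G-\mathbb EG\|^2\le\frac8b+8v(\beta).
$$

*Proof.* We have $\nabla\Gamma=\sum_i\Delta_i(\bar x_i-x_i)$, where $\bar x_i=\sum_jQ_{y_i}(j)x_j$. Each failure contributes to the Hessian a covariance matrix between $0$ and $I$. Bounded derivatives permit differentiation under the expectation. This proves all claims except the variance bound.

Deleting subject $j$ moves $\bar x_i$ by at most $2Q_{y_i}(j)$ for $i\ne j$, and removes a term of norm at most two. It therefore changes $\nabla\Gamma$ by at most $2(1+r_j)$, where $r_j=\sum_{i\ne j}\Delta_iQ_{y_i}(j)$.

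The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$ when $Y$ is a square-integrable function of independent inputs and $Y_j$ does not depend on input $j$ (Boucheron et al., 2013, Chapter 3). Applied coordinatewise, it gives
$$
\mathbb E\|G-\mathbb EG\|^2\le\frac8b+\frac8{b^2}\mathbb E\sum_jr_j^2.
$$
By Cauchy–Schwarz, $\sum_jr_j^2\le b\sum_i\Delta_i\sum_{j\ne i}Q_{y_i}(j)^2$. Deleting subject $i$ from the denominator only increases $Q_{y_i}(j)$, and the remaining $b-1$ subjects are independent of $(y_i,\Delta_i)$. Hence $\mathbb E\sum_jr_j^2\le b^2v(\beta)$. ∎

*Proof of Theorem 4.4.* We start from the standard recursion for smooth stochastic problems (Lan, 2012). Put $\Phi=L_b+\lambda\|\cdot\|^2/2$ and fix $u\in\mathcal B$. The update minimizes $\langle G_t,\beta\rangle+\lambda\|\beta\|^2/2+5\|\beta-\beta_t\|^2$ over $\mathcal B$. This function is $10\gamma$-strongly convex, so
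$$
\langle G_t,\beta_{t+1}-u\rangle+\frac\lambda2\big(\|\beta_{t+1}\|^2-\|u\|^2\big)
\le5\|\beta_t-u\|^2-5\gamma\|\beta_{t+1}-u\|^2-5\|\beta_{t+1}-\beta_t\|^2.
$$
Convexity and smoothness give
$$
L_b(\beta_{t+1})-L_b(u)\le\langle\nabla L_b(\beta_t),\beta_{t+1}-u\rangle+\tfrac12\|\beta_{t+1}-\beta_t\|^2.
$$
Let $\xi_t=\nabla L_b(\beta_t)-G_t$. Then $\mathbb E\langle\xi_t,\beta_t-u\rangle=0$, and $\langle\xi_t,a\rangle-\frac92\|a\|^2\le\|\xi_t\|^2/18$ for every vector $a$. Write $D_t=\mathbb E\|\beta_t-u\|^2$ and $V_t=\mathbb Ev(\beta_t)$. Adding the two displays and using Lemma B.1 yields
$$
\mathbb E\Phi(\beta_{t+1})-\Phi(u)\le5D_t-5\gamma D_{t+1}+\frac4{9b}+\frac49V_t.
$$
Multiply by $\gamma^{t-1}$ and sum. The distance terms telescope to at most $5M^2$. Since $V_1\le1$ and $4\gamma/9\le1/2$,
$$
\frac49\sum_{t=1}^J\gamma^{t-1}V_t\le\frac49+\frac12\sum_{t=1}^J\gamma^{t-1}V_{t+1}.
$$
Dividing by $W$ gives
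$$
\mathbb E\big[\Phi(\widehat\beta)-\tfrac12v(\widehat\beta)\big]\le\Phi(u)+\frac{6M^2}W+\frac1{2b}.
\tag{11}
$$

Adding a subject can only decrease $Q_{y_1}(1)$, so (7) gives $L_{b-1}\le L_b+1/(b-1)$. Apply Proposition 3.2 with $k=b-1$, conditionally on $\widehat\beta$:
$$
\mathbb E\mathcal L(g_{\widehat\beta})\le\mathbb E\big[L_b(\widehat\beta)-\tfrac12v(\widehat\beta)\big]+\frac{\ell_b}{b-1}.
$$
Combine this with (11) and with $L_b(u)\le\mathcal L(u)+\ell_b/b$. The result follows because $\ell_b/b+\ell_b/(b-1)+1/(2b)\le3\ell_b/b$ for $b\ge3$. ∎

## C Lower bounds

### C.1 Proportional scores

*Proof of Theorem 4.3.* Let subject $i$ fail at time $i$. Divide the $N$ subjects into $M$ consecutive blocks of size $2nM$. In the base data set, block $k$ has covariate $-k/M$. Denote its loss by $\mathcal L_0$. The coefficient $\beta=M$ gives block $k$ the score $-k$, so
$$
\mathcal L_0^\star\le\log\Big(\frac1M\sum_{l\ge0}e^{-l}\Big)\le\log\frac{1.6}M.
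$$
To form a modified data set, choose $M-1$ distinct positions uniformly in the last block and give them the covariates $-1/M,\dots,-(M-1)/M$. Its loss satisfies $\mathcal L_1^\star\le\mathcal L_1(0)\le0$.

For a proportional score $f$, define
$$
D_k=\max_{l<M}f(-l/M)-f(-k/M)\quad(k<M),\qquad A(f)=\frac1M\sum_{k<M}D_k\ge0.
$$
In the modified data set, every risk set before the last block contains a subject attaining this maximum. Therefore
$$
\mathcal L_1(f)\ge A(f)-\log N.
\tag{12}
$$

Next we show that a score with small $A(f)$ does poorly on the base data set. Put $B=4\log N$. For subject $i$ in block $k<M$, let $a_i=\lfloor D_k/B\rfloor$. In the last block let $a_i=0$.

Consider the subjects outside the last block that share a value of $a_i$. Their scores have range at most $B$, and deleting all other subjects only increases their values $Q_{y_i}(i)$. By Lemma A.2, these values sum to at most $1+\log N+B\le2B$. The last block likewise contributes at most $B$. Hence $\sum_i2^{-a_i}Q_{y_i}(i)\le5B$, and Jensen's inequality gives
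$$
\mathcal L_0(f)=-\frac1N\sum_i\log(NQ_{y_i}(i))\ge-\log(5B)-\frac{A(f)}B\log2.
\tag{13}
$$

Run the algorithm on the base data set. If $\mathbb EA(\widehat f)\le B$, then (13) bounds its excess loss below by $\log(M/(16B))$, as claimed.

Suppose instead that $\mathbb EA(\widehat f)>B$. Conditionally on this run, the probability that it reads one of the randomly chosen positions is at most $n(M-1)/(2nM)\le1/2$. If it reads none, the run on the modified data set is identical. The mean of $A(\widehat f)$ on modified data sets thus exceeds $2\log N$. By (12), one of them has expected excess loss at least $\log N\ge\log M$. ∎

### C.2 Dependence on dimension

**Lemma C.1.** *We have $\mathcal E_n(d,M)\ge p/(384n)$, where $p=\lfloor\min\{d,n,M\sqrt n\}\rfloor$.*

*Proof.* We use Assouad's method. Let $\epsilon^2=p/(16n)$, so $\epsilon\le1/4$, and draw $\theta$ uniformly from $\{\pm1\}^p$. A subject has covariate $se_k$, with $k\in\{1,\dots,p\}$ and $s\in\{\pm1\}$ uniform. Its lifetime is exponential with rate $1+\epsilon\theta_ks$ and is censored at time one.

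This is a Cox model with $\beta_k=\theta_k\operatorname{artanh}\epsilon$ for $k\le p$ and all other coefficients zero. We have $\|\beta\|\le2\epsilon\sqrt p\le M$. The measure $F$ does not depend on $\theta$ and has mass at least $1/2$.

Let $\pi_t^g$ be the law of $x$ given $y\ge t$, tilted by $e^{g(t,x)}$. The covariate of a failure at $t$ has law $\pi_t^\beta$, so
$$
\mathcal L(g)-\mathcal L(\beta)=\int\mathrm{KL}(\pi_t^\beta\,\|\,\pi_t^g)\,F(dt).
$$
Under $\pi_t^\beta$ the index $k$ is uniform. Put $a=-2\epsilon\theta_kt$. Given $k$, the log odds of $s=1$ are $a+2\beta_k$ under $\pi_t^\beta$ and $a+g(t,e_k)-g(t,-e_k)$ under $\pi_t^g$.

Say that $g$ errs at $(t,k)$ if $\theta_k\{g(t,e_k)-g(t,-e_k)\}\le0$. In that case $a$ lies between the two log odds. Both $a$ and $a+2\beta_k$ lie in $[-1,1]$, where $\log(1+e^u)$ has second derivative at least $1/6$. The conditional divergence is then at least $\frac1{12}(2\beta_k)^2\ge\epsilon^2/3$.

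Flipping one sign of $\theta$ changes the law of the sample by a divergence of at most $2n\epsilon^2/(p(1-\epsilon^2))\le2/15$. By Pinsker's inequality, the total variation distance is less than $1/2$. Any rule therefore errs at each $(t,k)$ with probability at least $1/4$. The chain rule for divergence gives average excess loss at least $\frac12\cdot\frac14\cdot\frac{\epsilon^2}3=p/(384n)$. ∎

### C.3 Dependence on the predictor range

The next construction confines $r+1$ covariate levels to each of many short time intervals. In an interval with no data, a score must either be nearly flat across these levels or be vulnerable to unseen survivors. The following inequality quantifies this choice.

**Lemma C.2.** *Let $r\ge2$ and $g_0,\dots,g_r\in\mathbb R$. Put $D_j=\max_lg_l-g_j$ and $A=r^{-1}\sum_{j=1}^rD_j$. Then*
$$
\frac1r\sum_{j=1}^r\log(1+e^{g_{j-1}-g_j})\ge\frac13-\frac Ar.
$$

*Proof.* Let $H$ be the binary entropy in nats and put $p_j=(j-1)/r$. For each $j$,
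$$
\log(1+e^{g_{j-1}-g_j})\ge H(p_j)-p_j(D_{j-1}-D_j).
$$
Summation by parts gives $\sum_jp_j(D_{j-1}-D_j)\le A$. Since $H(p)\ge4p(1-p)\log2$, the average of the $H(p_j)$ is at least $\frac23(1-r^{-2})\log2\ge\frac13$. ∎

**Lemma C.3.** *Let $M\ge3$, $r=\lceil96\log M\rceil$, and $K=\lfloor M/(5(r+1))\rfloor$. If $K\ge1$, then $\mathcal E_n(1,M)\ge\omega/32$, where $\omega=\min\{1,K/(2n)\}$.*

*Proof.* For $1\le k\le K$ and $0\le j\le r$, define the covariate
$$
x_{k,j}=-\frac5M\{k(r+1)-j\}\in[-1,0].
$$
Draw hidden indices $\iota_1,\dots,\iota_K$ independently and uniformly from $\{1,\dots,r\}$.

Under $P_\iota$, a subject has covariate zero and is censored at time zero with probability $1-\omega$. Otherwise it belongs to a uniformly chosen block $k$. With equal probabilities, it then either has covariate $x_{k,\iota_k}$ and fails uniformly on $(k-1,k)$, or has covariate $x_{k,\iota_k-1}$ and is censored at $k$. Thus $F$ has density $\omega/(2K)$ on $(0,K)$.

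For a score $g$ and $t\in(k-1,k)$, write $g_j(t)=g(t,x_{k,j})$. Define $D_j(t)$ and $A(t)$ from these values as in Lemma C.2. Let $I(t)$ indicate that the sample contains no subject from block $k$. Then $\mathbb EI(t)\ge1-n\omega/K\ge1/2$. Given $I(t)=1$, the sample is independent of $\iota_k$. For the output of any rule, it follows that
$$
\bar A:=\frac1K\int_0^K\mathbb E[I(t)A(t)]\,dt=\frac1K\int_0^K\mathbb E[I(t)D_{\iota_{\lceil t\rceil}}(t)]\,dt,
\tag{14}
$$
where expectations are over $\iota$, the sample from $P_\iota$, and the rule's randomness.

*Case 1: $\bar A\le6\log M$.* For $t\in(k-1,k)$, put $u=k-t$ and $j=\iota_k$. Keeping only block $k$ in the risk set gives
$$
S_g(t)e^{-g_j(t)}\ge\frac\omega{2K}\big(u+e^{g_{j-1}(t)-g_j(t)}\big).
$$
For $\beta=M$, the other occupied levels at risk have scores below that of $x_{k,j}$ by distinct positive multiples of five. Each has mass at most $\omega/(2K)$. The corresponding ratio is therefore at most $\frac\omega{2K}(u+\epsilon_0)$, where $\epsilon_0=1/(e^5-1)$.

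Since $u\le1$, the difference of the logarithms of the two ratios is at least
$$
\log(1+e^{g_{j-1}(t)-g_j(t)})-\log(1+\epsilon_0/u).
$$
The subtracted term has integral at most $6\epsilon_0<1/24$ over $u\in(0,1)$. The first term is nonnegative, so we may drop it when $I(t)=0$. When $I(t)=1$, average over $\iota_k$ and apply Lemma C.2. The average excess loss is at least
$$
\frac\omega2\Big(\frac16-\frac{\bar A}r-\frac1{24}\Big)\ge\frac\omega{32}.
$$

*Case 2: $\bar A>6\log M$.* Let $\delta=1/(2n)$ and $P'_\iota=(1-\delta)P_\iota+\delta P_{\rm out}$. Under $P_{\rm out}$, the covariate is uniform on all $K(r+1)$ levels and the subject is censored at $K$. Under $P'_\iota$, for $t\in(0,K)$,
$$
S_g(t)\ge\frac\delta{K(r+1)}\max_je^{g_j(t)},\qquad S_0(t)\le\omega+\delta.
$$
Moreover, $(\omega+\delta)K(r+1)/\delta\le(K+1)K(r+1)\le M^2$. Hence the loss under $P'_\iota$ satisfies
$$
\mathcal L(g)-\mathcal L(0)\ge\frac{(1-\delta)\omega}2\Big(\frac1K\int_0^KD_{\iota_{\lceil t\rceil}}(t)\,dt-2\log M\Big).
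$$
The sample laws satisfy $(P'_\iota)^{\otimes n}\ge(1-\delta)^nP_\iota^{\otimes n}\ge\frac12P_\iota^{\otimes n}$. By (14) and $D_j\ge0$, the normalized integral has mean at least $\bar A/2>3\log M$. The average excess loss is therefore at least $\omega/4$.

In either case, some distribution has expected excess loss at least $\omega/32$. ∎

*Proof of Theorem 4.2.* The first two branches of the upper bound follow from Theorem 4.1. The third is attained by the zero score, by Proposition 3.1.

Lemma C.1 gives a lower bound of order $\min\{d/n,M/\sqrt n,1\}$. For $M$ above an absolute constant, Lemma C.3 gives one of order $\min\{M/(n\log(2M)),1\}$ in dimension one, and hence in every dimension. For smaller $M$, this second bound follows from the first after adjusting the constant. The average of the two bounds is at least a constant multiple of the stated minimum. ∎
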